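\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,a4}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]
\newtheorem{exmp}{Example}[section]
\numberwithin{equation}{section}

\newcommand{\ZZ}{{\mathbb Z}}
\newcommand{\RR}{{\mathbb R}}
\newcommand{\bA}{\mathbf A}
\newcommand{\bX}{\mathbf X}
\DeclareMathOperator{\sinc}{sinc}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title[Space-time sampling of diffusions]{Sharp density theorems for space-time sampling of one-dimensional diffusions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study when the initial state of a one-dimensional diffusion can be stably recovered from samples on an irregular set in space-time. We first treat nearest-neighbor diffusions on $\ell^2(\ZZ)$ with bounded, uniformly elliptic coefficients depending on position and time, sampled on arbitrary sets at finitely many times. Recovery for this whole class is governed by an effective density, in which all samples count at the first and last of the times used, and only adjacent pairs count in between. Lower effective density greater than $1$ is sufficient, and upper effective density at least $1$ is necessary. For periodic sets other than $\ZZ$, the first condition is also necessary. We then treat the heat equation on $\RR$ with a bounded potential and bandlimited or spline initial data. Values and first spatial derivatives give stable recovery on every separated set of lower density greater than $\frac12$ whose times lie in a compact subset of $(0,\infty)$, and $\frac12$ is sharp. The estimates are uniform in the coefficients and extend to bounded solutions of nonlinear reaction-diffusion equations.
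\end{abstract}

\maketitle

\section{Introduction.}

In classical sampling theory, one can decide whether a set of sensors is adequate by counting. Let $X\subset\RR$ be separated and let
\[
D^-(X)=\lim_{L\to\infty}\ \inf_{|I|=L}\frac{|X\cap I|}{L},
\]
where $I$ runs over intervals. By the theorems of Beurling \cite{B89} and Landau \cite{L67}, the inequalities
\[
c\|f\|_2^2\le\sum_{x\in X}|f(x)|^2\le C\|f\|_2^2
\]
hold for all $f\in L^2(\RR)$ with spectrum in $[-\frac12,\frac12]$ if $D^-(X)>1$, and fail if $D^-(X)<1$. Away from the critical value, the arrangement of the sensors is irrelevant.

Suppose now that $f$ evolves in time. Aldroubi, Davis and Krishtal \cite{ADK}, following Lu and Vetterli \cite{LV09}, proposed to compensate for a shortage of sensors by reading them repeatedly. In the general form of their problem, the states $f_{t_0},\dots,f_{t_N}$ are sampled on sets $X_0,\dots,X_N$, and the evolution may be only partly known. They solved it for convolutions sampled on $m\ZZ$, and found that counting gives the wrong answer for the kernels that model diffusion. For example, let $f$ evolve by the discrete heat equation and place a sensor at every third integer. However often the sensors are read, they never see $\sin(\pi k/3)$. Yet we shall find that if the same supply of sensors is arranged in adjacent pairs, regularly or not, then four readings are enough in every diffusive medium. This suggests the following question.

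\medskip
\noindent{\bf The density problem for dynamical sampling}. Is there a way of counting space-time samples that decides, for irregular and time-dependent sensor sets, whether the initial state of a diffusion can be stably recovered?
\medskip

The existing theory, surveyed in \cite{ACKM}, gives criteria of other kinds. There are spectral criteria for fixed sensors \cite{ACMT}, and algebraic criteria for convolutions on finite groups and for periodic sets \cite{T17,HNTX}. For irregular sets, the density and the largest gap can be bounded in terms of the frame constants \cite{AGH,HNTX}. For bandlimited functions observed during a whole interval of time, the stable sensor sets are characterized through their weak limits in \cite{UZ21}. We do not know of an earlier sufficient condition that applies to irregular discrete sets in space-time and reaches the Nyquist rate.

In this paper we answer the question in one space dimension, in the two settings of \cite{ADK}. In $\ell^2(\ZZ)$ we identify the density that decides, away from its critical range, whether a sampling scheme works for all nearest-neighbor diffusions. For periodic schemes the criterion is exact (Theorem \ref{main}). In particular, when the sensors come in adjacent pairs, the theorems of Beurling and Landau hold in space-time with the same critical density. In the bandlimited and spline spaces we prove the corresponding theorem for the heat equation with a bounded potential, where a pair of sensors becomes a measurement of temperature and flux (Theorem \ref{sis}). We also show that, among symmetric low-pass convolution flows of bandlimited functions, only the heat flow obeys such a theorem (Theorem \ref{rigid}).

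The Fourier methods of \cite{ADK} are not available for irregular sets or variable coefficients. We rely instead on Sturm's principle: a diffusion creates no sign changes, and it loses two at each double zero \cite{A88,Sch70,Sm84}. A signal that is invisible to the sensors must therefore start with more sign changes than it can hold. On an unbounded domain, however, sign changes may flow in from infinity, and most of our work goes into controlling this flow.

Several ingredients have precedents. Balance laws for zeros on unbounded domains were developed for ergodic theory by Slijep\v{c}evi\'c \cite{Sl13,Sl16}. The passage from uniqueness to stability by weak limits is due to Beurling. Static density theorems in shift invariant spaces appear in \cite{AG00,GRS18,GRS20}, and the last two papers combine Beurling's method with zero counting. The positivity of the determinants that we use goes back to Karlin and McGregor \cite{KM59}. Zhu \cite{Z26} recently used a comparison of such determinants to prove observability from space-time sets of positive measure.

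\subsection{Organization}
Section \ref{density} states the density theorems, first in $\ell^2(\ZZ)$ and then in shift invariant spaces, and proves them in its last subsection. Section \ref{stab} gives error estimates for noisy samples, inexact models and nonlinear evolutions. There too the proofs follow the statements.

\section{Density theorems in $\ell^2(\ZZ)$ and shift invariant spaces.}\label{density}

Fix $N\ge1$ and times $0=t_0<t_1<\dots<t_N=T$. A \emph{diffusion of class $M$} is an equation
\begin{equation}\label{diff}
\partial_tf_t(k)=\alpha_k(t)f_t(k-1)+\beta_k(t)f_t(k)+\gamma_k(t)f_t(k+1),\qquad f_0=f,
\end{equation}
on $\ZZ\times[0,T]$, with real measurable coefficients such that
\[
M^{-1}\le\alpha_k,\gamma_k\le M,\qquad |\beta_k|\le M.
\]
A \emph{diffusion} is a diffusion of some class $M\ge1$. The discrete heat equation has $\alpha_k=\gamma_k=1$ and $\beta_k=-2$. It acts by convolution, with symbol $e^{-4t\sin^2\pi\xi}$.

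A \emph{scheme} is a list $\bX=(X_0,\dots,X_N)$ of subsets of $\ZZ$. Its sampling operator
\[
\bA f=\big(f_{t_0}|_{X_0},\dots,f_{t_N}|_{X_N}\big)
\]
is bounded on $\ell^2(\ZZ)$. The scheme is \emph{stable} for a given diffusion if $\bA$ has a bounded left inverse, and \emph{universal} if it is stable for every diffusion. A universal scheme can be installed without knowing the medium, although the reconstruction itself uses the coefficients. The density problem takes the following form.

\smallskip
{\it Which schemes are universal?}
\smallskip

A \emph{run} of $X\subset\ZZ$ is a maximal set of consecutive integers in $X$. We call $X$ \emph{paired} if it is a disjoint union of sets $\{k,k+1\}$, that is, if it has no finite run of odd length. Let $X'$ be the paired set obtained by deleting the last point of each such run. For $0\le i<j\le N$ and a finite interval $I\subset\ZZ$, put
\[
\nu_{ij}(I)=|X_i\cap I|+\sum_{i<l<j}|X_l'\cap I|+|X_j\cap I|.
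\]
The \emph{lower and upper effective densities} of $\bX$ are
\[
d^-(\bX)=\max_{i<j}\lim_{L\to\infty}\min_{|I|=L}\frac{\nu_{ij}(I)}L,\qquad
d^+(\bX)=\max_{i<j}\lim_{L\to\infty}\max_{|I|=L}\frac{\nu_{ij}(I)}L .
\]
The limits exist by super- and subadditivity. The two densities coincide when all the sets $X_j$ and $X_j'$ have uniform densities.

\begin{thm}\label{main}
Let $\bX$ be any scheme.
\begin{enumerate}
\item[(i)] If $d^-(\bX)>1$, then $\bX$ is universal. For each $M$, the lower bound of $\bA$ is uniform over the diffusions of class $M$.
\item[(ii)] If $d^+(\bX)<1$, then $\bX$ is not universal.
\item[(iii)] If all $X_j$ are periodic and none equals $\ZZ$, then $\bX$ is universal if and only if $d^-(\bX)>1$.
\end{enumerate}
\end{thm}

A scheme with some $X_j=\ZZ$ is universal because the evolution is invertible. Thus the theorem classifies all periodic schemes. It does not decide the nonperiodic schemes with $d^-\le1\le d^+$.

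Now let $\nu(I)=\sum_j|X_j\cap I|$ be the plain count of the samples, and put $D^-(\bX)=\lim_L\min_{|I|=L}\nu(I)/L$. For paired sets the plain count is the right one, for each individual diffusion.

\begin{cor}\label{beurling}
Suppose that $X_1,\dots,X_{N-1}$ are paired. If $D^-(\bX)>1$, then $\bX$ is stable for every diffusion. If $D^-(\bX)<1$, it is stable for none.
\end{cor}

For two snapshots, $N=1$, the corollary places no restriction on the sets. For a fixed paired set $X$ that is read $m$ times, the sufficient condition is $D^-(X)>1/m$.

\begin{exmp}
The effective density is already visible for the discrete heat equation. Let $X_j=\{-s,\dots,s\}+L\ZZ$ at $m=N+1$ times, where $2s+1<L$. Then $d^\pm=(2sm+2)/L$. The odd $2L$-periodic sequences form an invariant space of dimension $L-1$, on which the samples impose only $2sm$ conditions. If $d^-\le1$, some nonzero periodic sequence therefore has zero samples, and its truncations show that the scheme is unstable. By Theorem \ref{main}, the scheme is stable for the heat equation exactly when $d^->1$. The case $s=0$ is the obstruction found in \cite{ADK}.
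\end{exmp}

In \cite{ADK} this obstruction is removed by taking extra samples, which makes the scheme redundant. Pairs remove it with no extra samples, for all the symmetric kernels considered there. Below, $\hat a(\xi)=\sum_ka(k)e^{-2\pi ik\xi}$ and $a^j$ is the $j$-th convolution power of $a$.

\begin{thm}\label{critical}
Let $\hat a$ be real, even, continuous, and strictly decreasing on $[0,\frac12]$, and let $X=\{0,1\}+2m\ZZ$. Then $f\mapsto\big((a^j*f)|_X\big)_{j=0}^{m-1}$ is an isomorphism of $\ell^2(\ZZ)$ onto $\ell^2(X)^m$.
\end{thm}

\begin{rem}
Tang \cite[Corollary 2.2]{T17} proved a related result for two sensors on a finite cyclic group. The scheme in Theorem \ref{critical} has density exactly $1$, so for $m\ge2$ it is not universal.
\end{rem}

\subsection{Density Theorems in Shift-Invariant Spaces}

Let
\[
V(\phi)=\Big\{\sum_{k\in\ZZ}c_k\phi(\cdot-k):\ c\in\ell^2(\ZZ)\Big\},
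\]
where $\phi$ is either $\sinc x=\frac{\sin\pi x}{\pi x}$ or the B-spline of order $n\ge2$, that is, the $n$-fold convolution of $\chi_{[0,1]}$. We let $f\in V(\phi)$ evolve by
\begin{equation}\label{pde}
u_t=u_{xx}+q(x,t)u,\qquad u(\cdot,0)=f,
\end{equation}
where $q$ is real and measurable and $|q|\le M$. In general this evolution does not preserve $V(\phi)$.

The sampling set is a set $\Lambda\subset\RR\times[\tau,T]$, $0<\tau<T$, that is separated in the plane. No two of its points need to share a position or a time. We put
\[
D^-(\Lambda)=\lim_{L\to\infty}\ \inf_{|I|=L}\frac{|\Lambda\cap(I\times\RR)|}{L}.
\]

\begin{thm}\label{sis}
Let $\phi$ and $\Lambda$ be as above. If $D^-(\Lambda)>\frac12$, there are $c,C>0$, depending only on $\phi$, $\Lambda$ and $M$, such that the solutions of \eqref{pde} satisfy
\begin{equation}\label{frame}
c\|f\|_2^2\le\sum_{(x,t)\in\Lambda}\big(|u(x,t)|^2+|u_x(x,t)|^2\big)\le C\|f\|_2^2,\qquad f\in V(\phi).
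\end{equation}
If $D^-(\Lambda)<\frac12$, the lower estimate fails for every $q$.
\end{thm}

No density suffices without the derivatives, since the heat flow of $\sin(\pi x/2)$ vanishes on $2\ZZ\times\RR$. The equation cannot be replaced by a general smoothing convolution either.

\begin{thm}\label{rigid}
Let $\psi$ be real, even and continuous on $[-\frac12,\frac12]$ and strictly decreasing on $[0,\frac12]$. Let $f\in V(\sinc)$ evolve by $\hat u(\xi,t)=e^{t\psi(\xi)}\hat f(\xi)$. Then \eqref{frame} holds for all $0<\tau<T$ and all separated $\Lambda\subset\RR\times[\tau,T]$ with $D^-(\Lambda)>\frac12$ if and only if $\psi(\xi)=\psi(0)-\kappa\xi^2$ for some $\kappa>0$.
\end{thm}

\subsection{Proofs for Section \ref{density}} ${}$\\
For $y\in\ZZ$ and $\lambda\in\RR$ let $\|g\|_{y,\lambda}=\sup_k|g(k)|e^{-\lambda|k-y|}$. With respect to this norm, the right side of \eqref{diff} is an operator of norm at most $3Me^{|\lambda|}$. Hence \eqref{diff} is uniquely solvable among sequences of at most exponential growth, and
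\begin{equation}\label{gron}
\|f_t\|_{y,\lambda}\le C_\lambda\|f_s\|_{y,\lambda},\qquad s,t\in[0,T],\quad C_\lambda=\exp(3MTe^{|\lambda|}).
\end{equation}
In particular, the matrix of $f\mapsto f_t$ has entries bounded by $C_1e^{-|k-l|}$. We also write
\[
\|\bA f\|_{y,\lambda}=\max_j\sup_{x\in X_j}|f_{t_j}(x)|e^{-\lambda|x-y|}.
\]

Let $f\not\equiv0$ be a continuous function on $\ZZ$ or $\RR$, and let $\omega$ be even and subadditive with $\omega(0)=0$. We call $y$ an \emph{$\omega$-peak} of $f$ if
\[
|f(y+x)|\le|f(y)|e^{\omega(x)}\quad\text{for all }x.
\]
When $\omega(x)=\lambda|x|$ we speak of a \emph{$\lambda$-peak}. If $y$ maximizes $|f(\cdot)|e^{-\omega(\cdot-z)}$, then subadditivity shows that
\begin{equation}\label{peak}
y\text{ is an $\omega$-peak and }|f(z)|\le|f(y)|e^{-\omega(y-z)}.
\end{equation}
Consequently, if $f=o(e^{\lambda|x|})$ and its $\lambda$-peaks form a bounded set, then $f=O(e^{-\lambda|x|})$.

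For a real vector $g$, let $S^-(g)$ and $S^+(g)$ be the least and the greatest number of sign changes that can be obtained by assigning signs to its zero entries. The first lemma is classical \cite{KM59,Sch70}.

\begin{lem}\label{minors}
Consider \eqref{diff} on a finite interval $J$, omitting the terms from outside $J$, with bounded coefficients and $\alpha_k,\gamma_k\ge0$. Let $U(t,s)$, $s<t$, be its propagator. All minors of $U(t,s)$ are nonnegative, and they do not decrease when the coefficients increase. If $\alpha_k,\gamma_k$ are bounded away from zero, all minors are positive and
\[
S^+(U(t,s)g)\le S^-(g)\quad\text{for all real }g\ne0.
\]
\end{lem}

\begin{proof}
Fix a set of columns, and let $w(E)$ be the minor with row set $E$. Differentiating row by row gives
\[
\partial_tw(E)=\sum_{k\in E}\big(\alpha_kw(E_k^-)+\beta_kw(E)+\gamma_kw(E_k^+)\big).
\]
Here $E_k^\pm$ is $E$ with $k$ replaced by $k\pm1$, and the term is absent unless $k\pm1\in J\setminus E$. The initial values are $0$ or $1$. After multiplying $w$ by a suitable $e^{Ct}$, all coefficients of this system are nonnegative, so its Picard series gives nonnegativity and monotonicity. It also gives positivity, because any two sets of equal size are connected by such replacements. The last assertion is the variation diminishing property of matrices with positive minors \cite[Chapter 3]{P10}.
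\end{proof}

In the next three statements we assume that
\begin{equation}\label{standing}
X_1,\dots,X_{N-1}\text{ are paired, and }\nu(I)>L\text{ whenever }|I|=L.
\end{equation}
We first show that only boundedly many sign changes can flow past a peak.

\begin{lem}\label{count}
Let $f$ be real with $\bA f=0$, and let $y<z$ be $\lambda$-peaks of $f$, where $\lambda>0$. Then $\nu([y,z])\le z-y+C$, where $C$ depends only on $M,T,N,\lambda$.
\end{lem}

\begin{proof}
By \eqref{gron},
\[
|f_t(k)|\le C_\lambda|f(y)|e^{\lambda|k-y|},\qquad \|f_t\|_{y,2\lambda}\ge|f(y)|/C_{2\lambda}.
\]
Choose an integer $K$ with $C_\lambda e^{-\lambda K}<1/C_{2\lambda}$. At each time, some $k$ with $|k-y|\le K$ then has $|f_t(k)|\ge|f(y)|/C_{2\lambda}$. At these sites $|\partial_tf_t(k)|\le C|f(y)|$ at almost all times. The same holds near $z$. We can therefore divide $[0,T]$ into a bounded number of intervals $[s,s']$, with every $t_j$ among the division points, so that the following holds. For each interval there are sites $y'$ and $z'$, within distance $K$ of $y$ and $z$ respectively, at which $f_t$ does not vanish for $s\le t\le s'$.

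We may assume that $z-y>2K$. On $[s,s']$ the term $\alpha_{y'}f_t(y'-1)$ is a bounded multiple of $f_t(y')$, so it can be absorbed into $\beta_{y'}$. We do the same at $z'$. Then $f_t|_{[y',z']}$ solves a system to which Lemma \ref{minors} applies. Moving an endpoint of an interval by one site changes $S^\pm$ by at most one. Hence, with $I=[y,z]$,
\begin{equation}\label{step}
S^+(f_{s'}|_I)\le S^-(f_s|_I)+4K.
\end{equation}

A real vector $g$ on $I$ that vanishes on $X\cap I$ satisfies
\[
S^-(g)\le|I|-|X\cap I|,\qquad S^+(g)\ge|X\cap I|-1.
\]
If $X$ is paired, it also satisfies
\[
S^+(g)-S^-(g)\ge|X\cap I|-1.
\]
This is clear for $g=0$. Otherwise, a run of $r$ zeros contributes $r$ to $S^+-S^-$ if it contains an endpoint of $I$. Any other run contributes at least $2\lfloor r/2\rfloor$, and it meets $X$ in complete pairs.

We use these three inequalities at $t_0$, at $t_N$, and at $t_1,\dots,t_{N-1}$, respectively. Together with \eqref{step} they give
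\[
|X_N\cap I|\le|I|-|X_0\cap I|-\sum_{0<j<N}|X_j\cap I|+C.\qedhere
\]
\end{proof}

A sequence that decays faster than every exponential has no distant peaks, and it needs a different argument.

\begin{lem}\label{decay}
If $\bA f=0$ and $f=O(e^{-\lambda|k|})$ for every $\lambda$, then $f=0$.
\end{lem}

\begin{proof}
Divide $\ZZ$ into the blocks $[lL',(l+1)L')$, where $L'=2NL$. By \eqref{standing}, each block carries at least $L'+2N$ samples. Fix a decomposition of $X_1,\dots,X_{N-1}$ into pairs, and discard the pairs that meet two blocks. At least $L'$ samples remain in each block. Since $L'$ is even, we can discard further pairs, and points of $X_0$ and $X_N$, until each block carries exactly $L'$ samples.

Let $J=[-R,R)$ with $R$ a multiple of $L'$, and let $Y_j$ be what remains of $X_j\cap J$. With $U$ as in Lemma \ref{minors}, let $G$ be the square matrix of $g\mapsto\big((U(t_j,0)g)|_{Y_j}\big)_{j=0}^N$. Put $U_j=U(t_j,t_{j-1})$. We claim that
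\begin{equation}\label{det}
|\det G|=\sum_{E_0,\dots,E_N}\ \prod_{j=1}^N\det U_j[E_j\cup Y_j,\,E_{j-1}],
\end{equation}
where the sum is over all $E_j\subset J\setminus Y_j$ with $|E_j|=\sum_{l>j}|Y_l|$, and the brackets list rows and columns. Such sets exist because $\sum_l|Y_l|=|J|$.

To prove \eqref{det}, let $e_E$ be the exterior product of the basis vectors $e_k$, $k\in E$, in increasing order. The exterior product of the rows of $G$ is $\Omega_0$, where
\[
\Omega_N=e_{Y_N},\qquad \Omega_{j-1}=e_{Y_{j-1}}\wedge U_j^{\mathsf T}\Omega_j,\qquad U_j^{\mathsf T}e_E=\sum_F\det U_j[E,F]\,e_F.
\]
The product $e_Y\wedge e_E$ vanishes unless $Y$ and $E$ are disjoint. If they are disjoint and $Y$ is paired, it equals $+e_{Y\cup E}$, because $e_k\wedge e_{k+1}$ commutes with every vector. The only other sign comes from $e_{Y_0}\wedge e_{J\setminus Y_0}$, and it is common to all terms. This proves \eqref{det}.

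By Lemma \ref{minors}, the sum \eqref{det} does not increase if we replace $\beta_k$ by $-M$, and replace $\alpha_k,\gamma_k$ by $1/M$ inside blocks and by $0$ between blocks. The new matrix is block diagonal after a permutation of its rows. Each diagonal block is nonsingular, by \eqref{det} applied to that block, and only finitely many different blocks can occur. Hence the original matrix has $|\det G|\ge c^R$ with $c>0$ independent of $R$. Since $\|G\|$ is bounded independently of $R$,
\[
\|G^{-1}\|\le\|G\|^{2R-1}/|\det G|\le C^R.
\]

Finally, $f_t|_J$ solves the system on $J$ with forcing terms $\alpha_{-R}f_t(-R-1)$ and $\gamma_{R-1}f_t(R)$ at the endpoints. By \eqref{gron} these are $O(e^{-\lambda R})$ for every $\lambda$. Since $\bA f=0$, Duhamel's formula gives $\|G(f|_J)\|_2=O(e^{-\lambda R})$. Taking $\lambda>\log C$, we get $\|f|_J\|_2\to0$ as $R\to\infty$.
\end{proof}

\begin{prop}\label{local}
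For each $\lambda>0$ there is $C$, depending only on $\lambda$, $L$, $M$ and the times $t_j$, such that
\begin{equation}\label{locest}
\|f\|_{z,\lambda}\le C\|\bA f\|_{z,\lambda},\qquad f\in\ell^\infty(\ZZ),\ z\in\ZZ.
\end{equation}
\end{prop}

\begin{proof}
We first show that $\bA f=0$ has no nonzero solution of at most exponential growth. If it had one, it would have a real one. By Lemma \ref{count} and \eqref{standing}, the $\lambda$-peaks of this solution form a bounded set for every $\lambda$. It therefore decays faster than every exponential, and Lemma \ref{decay} shows that it is zero.

Next, there is $c>0$, depending only on the stated data, such that $\|\bA f\|_{y,\lambda}\ge c|f(y)|$ whenever $y$ is a $\lambda$-peak of $f$. Otherwise, after translating and normalizing, we find schemes satisfying \eqref{standing}, diffusions of class $M$, and sequences $f^l$ with
\[
f^l(0)=1,\qquad|f^l(k)|\le e^{\lambda|k|},\qquad\|\bA^lf^l\|_{0,\lambda}\to0.
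\]
Along a subsequence, the indicator functions of the sampling sets converge pointwise and the coefficients converge weak-$*$. By \eqref{gron} and the Arzel\`a--Ascoli theorem, we may also assume that the solutions converge uniformly in $t$ at each site. The limit scheme satisfies \eqref{standing}. The limit solution is nonzero, has at most exponential growth, solves a diffusion of class $M$, and has zero samples. This is a contradiction.

Given a bounded $f\ne0$ and $z\in\ZZ$, let $y$ maximize $|f(k)|e^{-\lambda|k-z|}$. By \eqref{peak} and the triangle inequality,
\[
\|f\|_{z,\lambda}=|f(y)|e^{-\lambda|y-z|}\le c^{-1}e^{-\lambda|y-z|}\|\bA f\|_{y,\lambda}\le c^{-1}\|\bA f\|_{z,\lambda}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Suppose that $d^-(\bX)>1$. For some $i<j$ and some $L$, the scheme $(X_i,X_{i+1}',\dots,X_{j-1}',X_j)$ satisfies \eqref{standing}. Proposition \ref{local} applied to $f_{t_i}$, together with \eqref{gron}, gives \eqref{locest} for $\bX$. Squaring and summing over $z$ proves (i).

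Now suppose either that $d^+(\bX)<1$, or that $\bX$ is periodic with $d^-(\bX)\le1$ and no $X_j=\ZZ$. In both cases the runs of all $X_j$ have bounded length. We construct a diffusion and a bounded solution with $\bA f=0$ and $|f|=1$ outside $X_0$. This proves (ii) and (iii). Indeed, for $f^R=f\chi_{[-R,R]}$ we have $\bA f^R=-\bA(f-f^R)$, so the sample of $f^R$ at $x$ is $O(e^{-||x|-R|})$. Thus $\|\bA f^R\|_2$ stays bounded while $\|f^R\|_2\to\infty$.

We prescribe the solution first, bounded and uniformly Lipschitz in $t$, and then read off the coefficients. Wherever $|f_t(k)|$ is bounded below, we can take $\alpha_k=\gamma_k=1$ and solve \eqref{diff} for a bounded $\beta_k$. Only the passages through zero need attention.

\smallskip\noindent\emph{Step 1: near a sampling time.}
Call two consecutive points of $\ZZ\setminus X_j$ a \emph{link}. A link encloses $r\ge0$ points of $X_j$, and we call it \emph{odd} if $r$ is odd. Let $g_j:\ZZ\to\{0,\pm1\}$ have zero set $X_j$ and change sign across every odd link. For $t=t_j+s$ with $|s|\le\delta$, keep $f_t=g_j$ outside $X_j$. On $X_j$, solve
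\[
\partial_tf_t(k)=2f_t(k-1)+f_t(k+1),\qquad f_{t_j}(k)=0.
\]
If a link has end values $\epsilon$ and $\epsilon'$, the solution at the $l$-th enclosed point is
\[
\epsilon\,\frac{(2s)^l}{l!}\,(1+O(s))+\epsilon'\,\frac{s^{r+1-l}}{(r+1-l)!}\,(1+O(s)).
\]
For $0<|s|\le\delta$ and $\delta$ small, its sign is $\epsilon(\sgn s)^l$ if $2l\le r+1$, and $\epsilon'(\sgn s)^{r+1-l}$ otherwise. So at time $t_j+\delta$ the link contains one sign change if $\epsilon\ne\epsilon'$ and none if $\epsilon=\epsilon'$. At time $t_j-\delta$ it contains exactly $2\lfloor r/2\rfloor$ more; for odd $r$ this uses $\epsilon\ne\epsilon'$. At both times $|f_t|$ is bounded below.

\smallskip\noindent\emph{Step 2: between sampling times.}
Absolute values can be adjusted freely, so it is enough to connect two sequences of signs $\pm1$. A \emph{move} changes an entry linearly from $-\epsilon$ to $\epsilon$ while one of its neighbors stays equal to $\epsilon$. Suppose that the speed is $v\ge2$. We take $\beta_k=0$ and give the other neighbor the coefficient $1$. Then \eqref{diff} holds with the remaining coefficient in $[v-1,v+1]$.

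A move either shifts a sign change to a free adjacent position or cancels two adjacent sign changes. On a cycle, any pattern with no more sign changes than the present one can therefore be reached, up to a global sign. On a finite interval, using only neighbors inside the interval, a sign change can also be removed at either end. Removal at the left end reverses the first entry and removal at the right end does not. So any pattern with strictly fewer sign changes can be reached, including its global sign. The number of moves is bounded in terms of the length, and moves in disjoint intervals can be made simultaneously.

\smallskip\noindent\emph{Step 3: the choice of $g_j$.}
Suppose first that $d^+(\bX)<1$. Divide $\ZZ$ into blocks of length $L$, and assign each link to the block containing its left end. At time $t_j$ a block $B$ has $L-|X_j\cap B|$ links. Let $o_j$ of them be odd, and let $p_j=|X_j'\cap B|$. Then $o_j+p_j=|X_j\cap B|+O(1)$. Here and below, $O(1)$ depends only on the maximal length of a run. For an integer $K\ge0$ put
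\[
\sigma_i=\max_{i\le j\le N}\Big(o_j+\sum_{i<l\le j}(p_l+K)\Big).
\]
Then $\sigma_i\ge o_i$ and $\sigma_i\ge\sigma_{i+1}+p_{i+1}+K$. The term with $j=i$ is at most $L-|X_i\cap B|$. The term with $j>i$ is at most
\[
\nu_{ij}(B)-|X_i\cap B|+KN+O(1).
\]
Hence $\sigma_i\le L-|X_i\cap B|$ for every block, once $L$ is large in terms of $K$. We can therefore choose $g_i$ to change sign across exactly $\sigma_i$ links of each block, including all the odd ones.

By Step 1, $B$ contains $\sigma_i+O(1)$ sign changes at time $t_i+\delta$, and it must contain $\sigma_{i+1}+p_{i+1}+O(1)$ at time $t_{i+1}-\delta$. For $K$ large the second number is strictly smaller, and Step 2 connects the two patterns block by block.

In the periodic case, take $K=0$, let $L$ be four times a common period, and work on the cycle $\ZZ/L\ZZ$. All the counts above are then exact, and $\nu_{ij}(B)\le L$. The numbers $o_j$, $p_j$ and $\sigma_j$ are even, so $g_j$ can be chosen $L$-periodic. Step 2 connects the patterns, after replacing $g_{i+1}$ by $-g_{i+1}$ if necessary.
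\end{proof}

\begin{proof}[Proof of Corollary \ref{beurling}]
The first assertion holds because $\nu_{0N}=\nu$. Suppose that $D^-(\bX)<1$. For each $K$ there is an interval $I$ with fewer than $|I|$ samples within distance $K$ of it. Some unit vector $f$ supported on $I$ annihilates all these samples. By \eqref{gron} and Schur's test, the remaining samples have norm $O(e^{-K})$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{critical}]
For $|\xi|\le\frac1{4m}$, let $\Theta_\xi$ be the set of the $2m$ points of $\xi+\frac1{2m}\ZZ$ modulo $1$, represented in $[-\frac12,\frac12)$. For $c\in\{0,1\}$ and $0\le j<m$,
\[
(a^j*f)(2ml+c)=\int_{|\xi|\le\frac1{4m}}e^{4\pi iml\xi}\sum_{\theta\in\Theta_\xi}e^{2\pi ic\theta}\hat a(\theta)^j\hat f(\theta)\,d\xi .
\]
As in \cite{ADK}, by continuity it suffices to show that the square matrix $\big(e^{2\pi ic\theta}\hat a(\theta)^j\big)$, with rows $(c,j)$ and columns $\theta$, is nonsingular for every $\xi$. Multiply its columns by $e^{-\pi i\theta}$ and take sums and differences of rows, so that it becomes real. If it is singular, there are real polynomials $P,Q$ of degree less than $m$, not both zero, with
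\begin{equation}\label{PQ}
P(\hat a(\theta))\cos\pi\theta+Q(\hat a(\theta))\sin\pi\theta=0,\qquad\theta\in\Theta_\xi.
\end{equation}

Let $0<|\xi|<\frac1{4m}$. The points of $\Theta_\xi$ have distinct absolute values in $(0,\frac12)$, and they alternate in sign when ordered by absolute value. By \eqref{PQ}, $(PQ)(\hat a(\theta))=-Q(\hat a(\theta))^2\tan\pi\theta$. So $PQ$ weakly alternates in sign at $2m$ distinct points. Its divided difference at these points is a sum of terms of one sign, and it vanishes because $\deg PQ\le2m-2$. Hence $PQ=0$, and \eqref{PQ} gives $P=Q=0$.

If $|\xi|=\frac1{4m}$, then $\Theta_\xi$ consists of $m$ pairs $\pm\theta$, and each pair gives a common zero of $P$ and $Q$. If $\xi=0$ there are $m-1$ such pairs, while $\theta=0$ gives a further zero of $P$ and $\theta=-\frac12$ gives one of $Q$. In both cases $P=Q=0$.
\end{proof}

We turn to \eqref{pde}, and extend $q$ by zero to later times. Let $H_t(x)=(4\pi t)^{-1/2}e^{-x^2/4t}$. For a function or measure $f$ of at most exponential growth, the solution is defined by
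\[
u(\cdot,t)=H_t*f+\int_0^tH_{t-s}*(qu)(\cdot,s)\,ds.
\]
This formula gives, on bounded time intervals,
\begin{equation}\label{gauss}
|u(\cdot,t)|\le e^{Mt}H_t*|f|,\qquad|u_x(\cdot,t)|\le Ct^{-1/2}H_{2t}*|f|,
\end{equation}
and local H\"older bounds for $u$ and $u_x$ in $t>0$. In particular, suppose that a sequence of initial data converges vaguely, with a common exponential bound for their total variations on the intervals $[k,k+1]$, and that the potentials converge weak-$*$. Then the solutions and their $x$-derivatives converge locally uniformly in $t>0$ to those of the limit problem.

A \emph{multiple zero} is a point where $u=u_x=0$. We use Angenent's form of Sturm's theorem \cite{A88}; see also \cite[Section 2.3]{PP}. For a real solution $u\not\equiv0$ as above, it states the following.
\begin{enumerate}
\item[(Z1)] For each $t>0$ the zeros of $u(\cdot,t)$ are isolated.
\item[(Z2)] If $u\ne0$ on $\{a,b\}\times(s,s')$, the number of zeros of $u(\cdot,t)$ in $(a,b)$ is nonincreasing for $s<t<s'$. It decreases strictly across any time at which one of these zeros is multiple.
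\end{enumerate}
A \emph{barrier} is a continuous function $b:[0,T]\to\RR$ such that $u(b(t),t)\ne0$ for all $t$.

\begin{lem}\label{sturm}
Let $f$ be real and continuous, of at most exponential growth.
\begin{enumerate}
\item[(a)] Let $0<s\le T$ and suppose that
\begin{equation}\label{exit}
|u(y,s)|>2e^{MT-K^2/4T}\sup\{|u(x,t)|:\ |x-y|\le K,\ 0\le t\le T\}.
\end{equation}
Then there is a continuous $b:[0,s]\to[y-K,y+K]$ with $b(s)=y$ and $u(b(t),t)\ne0$ for all $t$. If $u(y,s)\ne0$, then \eqref{exit} holds for large $K$.
\item[(b)] Let $b_-\le b_+$ be barriers, and let $f$ have at most $S$ sign changes on $[b_-(0),b_+(0)]$. Then $u$ has at most $S/2$ multiple zeros between the barriers in $0<t<T$.
\end{enumerate}
\end{lem}

\begin{proof}
(a) Let $W$ be the Brownian motion with generator $\partial_x^2$ started at $y$. By the Feynman--Kac formula,
\[
\exp\Big(\int_0^rq(W_\rho,s-\rho)\,d\rho\Big)\,u(W_r,s-r),\qquad0\le r\le s,
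\]
is a continuous martingale. Stop it when it vanishes, when $|W_r-y|=K$, or when $r=s$. If no path $b$ exists, the stopped value is zero unless $\max_{r\le s}|W_r-y|\ge K$. This event has probability at most $2e^{-K^2/4T}$, so optional stopping contradicts \eqref{exit}. The last assertion follows from \eqref{gauss}.

(b) Let $Z(t)$ be the number of zeros between the barriers at time $t$. Locally in time the barriers can be replaced by vertical segments. By (Z1) and (Z2), $Z$ is finite and nonincreasing, and the times of multiple zeros can accumulate only at $0$. At such a time, surround the zeros by small disjoint rectangles with $u\ne0$ on the vertical sides. Just before and just after this time all zeros are simple, so their number in each rectangle keeps its parity. By (Z2), each multiple zero therefore lowers $Z$ by at least two.

It remains to show that $Z(s)\le S$ when all zeros at time $s$ are simple and $Z(s)>0$. Choose $Z(s)+1$ points at which $u(\cdot,s)$ alternates in sign, the first and last being $b_-(s)$ and $b_+(s)$. Join the outer points to $t=0$ by the barriers, and the others by the paths from (a). Neighboring paths carry opposite signs, so they never meet. Their feet show that $S\ge Z(s)$.
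\end{proof}

\begin{lem}\label{barrier}
Let $g_l$ be real continuous functions that converge vaguely to a nonzero measure. Suppose that
\[
\int_k^{k+1}|g_l|\le Ce^{\kappa|k|},\qquad|g_l(x)|\le B_le^{\kappa|x|},\qquad B_l\ge2.
\]
Let $u_l$ solve \eqref{pde} with data $g_l$ and a potential $|q_l|\le M$. Then for large $l$ the solution $u_l$ has a barrier $b_l$ with $\max|b_l|=O(\sqrt{\log B_l})$.
\end{lem}

\begin{proof}
We have $\liminf_l\max_{|x|\le1}|u_l(x,T)|>0$. Otherwise a subsequence converges to a nonzero solution that vanishes on $[-1,1]\times\{T\}$, contrary to (Z1). By \eqref{gauss}, $|u_l(x,t)|\le C'B_le^{\kappa|x|}$ for $t\le T$. Hence \eqref{exit} holds with $s=T$, some $|y|\le1$, and $K$ a large multiple of $\sqrt{\log B_l}$.
\end{proof}

Let $\mathcal V$ be the space of real functions $f=O(1+x^2)$ on $\RR$ that are entire of exponential type at most $\pi$ if $\phi=\sinc$, and are of the form $\sum c_k\phi(\cdot-k)$ if $\phi$ is a B-spline. We need some standard facts about a nonzero $f\in\mathcal V$.

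In the entire case \cite[Chapter III]{K88}, the function $\log|f(x)|/(1+x^2)$ is integrable, and
\begin{equation}\label{poisson}
\log|f(x+iy)|\le\pi|y|+\frac{|y|}\pi\int_\RR\frac{\log^+|f(s)|}{(s-x)^2+y^2}\,ds.
\end{equation}
By Levinson's theorem, $f$ has at most $R+o(R)$ zeros in each of $[0,R]$ and $[-R,0]$.

In the spline case, Rolle's theorem shows that $f$ has at most $|I|+n$ sign changes in any interval $I$. Moreover, $|c_k|$ and the Lipschitz constant of $f$ on $[k,k+1]$ are at most $C\max_{[k,k+n]}|f|$.

\begin{prop}\label{unique}
Let $\Lambda\subset\RR\times[\tau,T]$ be separated with $D^-(\Lambda)>\frac12$. If $f\in\mathcal V$ and $u=u_x=0$ on $\Lambda$, then $f=0$.
\end{prop}

\begin{proof}
Increase $T$ so that $\Lambda$ lies in $t<T$, and suppose that $f\ne0$. By (Z1) and Lemma \ref{sturm}(a), there is a barrier $b_0$. We claim that the following is impossible:
\begin{enumerate}
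\item[($*$)] for some $\lambda$ there are $\lambda$-peaks $y_l$ with $|y_l|\to\infty$ such that the functions $f(y_l+\cdot)/f(y_l)$ converge locally uniformly.
\end{enumerate}
Indeed, Lemma \ref{barrier} would give barriers at bounded distance from $y_l$. Between such a barrier and $b_0$ there are at least $(D^-(\Lambda)-o(1))|y_l|$ multiple zeros. But $f$ has at most $(1+o(1))|y_l|$ sign changes between their feet. This contradicts Lemma \ref{sturm}(b).

\smallskip\noindent\emph{The entire case.} The logarithmic integral of $f$ converges, while $\int^\infty dx/(x\log x)$ diverges. So there are $z_l\to\infty$, $z_l\ge e$, with $\log|f(z_l)|\ge-2^{-l}z_l/\log z_l$. Put
\[
\omega(x)=3\log(1+|x|)+\sum_{l\ge1}2^{-l}\,\frac{\min(|x|,z_l)}{\log z_l}.
\]
This function is even and subadditive, $\omega(x)\le4|x|$, and $\omega(x)/(1+x^2)$ is integrable. Let $y_l$ maximize $|f(\cdot)|e^{-\omega(\cdot-z_l)}$. By \eqref{peak}, $y_l$ is an $\omega$-peak and
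\[
|f(y_l)|e^{\omega(y_l)}\ge|f(z_l)|e^{\omega(z_l)}\ge(1+z_l)^3.
\]
Hence $|y_l|\to\infty$. By \eqref{poisson}, the functions $f(y_l+\cdot)/f(y_l)$ form a normal family. A subsequence satisfies ($*$) with $\lambda=4$, which is a contradiction.

\smallskip\noindent\emph{The spline case.} The normalized translates at $\lambda$-peaks are locally uniformly Lipschitz. Since ($*$) is impossible, the $\lambda$-peaks form a bounded set for every $\lambda>0$. So $f$ and its coefficients $c_k$ decay faster than every exponential.

For $\lambda\in\RR$, let $k_\lambda$ maximize $|c_k|e^{\lambda k}$. Then $k_{-\lambda}\le k_\lambda$ for $\lambda>0$. The function
\[
e^{\lambda x+\lambda^2t}\,u(k_\lambda+x+2\lambda t,\,t)
\]
solves \eqref{pde} with another potential bounded by $M$. Up to a constant factor, its initial value is
\[
g_\lambda=\sum_kd_k\,\mu_\lambda(\cdot-k),\qquad\mu_\lambda(x)=\frac{e^{\lambda x}\phi(x)}{\int e^{\lambda s}\phi(s)\,ds},\qquad|d_k|\le1=d_0.
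\]
Since $\mu_\lambda\le e^{n|\lambda|}\phi$, we have $|g_\lambda|\le e^{n|\lambda|}$. Also $\int_k^{k+1}|g_\lambda|\le1$. The probability densities $\mu_\lambda$ tend to $\delta_n$ as $\lambda\to+\infty$ and to $\delta_0$ as $\lambda\to-\infty$. Along a sequence $\lambda\to+\infty$, both $g_\lambda$ and $g_{-\lambda}$ therefore converge vaguely to nonzero measures. By Lemma \ref{barrier}, $u$ has barriers
\[
k_\lambda+2\lambda t+O(\sqrt\lambda)\qquad\text{and}\qquad k_{-\lambda}-2\lambda t+O(\sqrt\lambda).
\]
Their pointwise minimum and maximum are barriers too. Put $\ell=k_\lambda-k_{-\lambda}\ge0$. Between the feet, $f$ has at most $\ell+O(\sqrt\lambda)$ sign changes. The barriers enclose all points of $\Lambda$ above an interval of length $\ell+4\lambda\tau-O(\sqrt\lambda)$. Lemma \ref{sturm}(b) now gives $4\lambda\tau=O(\sqrt\lambda)$, which is false.
\end{proof}

\begin{proof}[Proof of Theorem \ref{sis}]
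The upper estimate follows from \eqref{gauss} and the separation of $\Lambda$. For the lower estimate it suffices to treat real $f\ne0$. Let $\omega(x)=2\log(1+|x|)$ and
\[
\Phi(y)=\sup_{(x,t)\in\Lambda}e^{-\omega(x-y)}\big(|u(x,t)|+|u_x(x,t)|\big).
\]
We claim that $\Phi(y)\ge c|f(y)|$ at every $\omega$-peak $y$ of $f$, with $c>0$ independent of $f$ and $q$.

If not, take a sequence of counterexamples with $f_l(y_l)=1$ and $\Phi_l(y_l)\to0$, and translate by the integers $\lfloor y_l\rfloor$. By \eqref{poisson} or by the Lipschitz bound for splines, a subsequence of the data converges locally uniformly to a nonzero element of $\mathcal V$. We may assume that the potentials converge weak-$*$ and that the translates of $\Lambda$ converge locally to a set $\Gamma\subset\RR\times[\tau,T]$. This set is separated, and $D^-(\Gamma)\ge D^-(\Lambda)$. The limit solution has multiple zeros at all points of $\Gamma$, contrary to Proposition \ref{unique}.

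By \eqref{peak} and subadditivity, the claim gives $|f(z)|\le\Phi(z)/c$ for every $z\in\RR$. We square this inequality, replace the supremum by a sum, and integrate in $z$. This proves \eqref{frame}.

Now let $D^-(\Lambda)<\frac12$. The space $V(\phi)$ contains a Riesz sequence $h(\cdot-k/\rho)$, $k\in\ZZ$, with $h$ rapidly decreasing and $\rho>2D^-(\Lambda)$. For splines take $h=\phi$ and $\rho=1$. For $\sinc$ take $\rho<1$ and a smooth $\hat h$ that is supported in $[-\frac12,\frac12]$ and positive on $[-\frac\rho2,\frac\rho2]$. For each $K$ there is an interval $I$ such that the points $k/\rho\in I$ outnumber the scalar samples taken within distance $K$ of $I$. Some combination of the corresponding translates has norm one and annihilates these samples. By \eqref{gauss} and Schur's test, its other samples have norm $O(1/K)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{rigid}]
We may assume that $\psi(0)=0$. If $\psi$ is quadratic, Theorem \ref{sis} applies after rescaling time. Suppose that it is not. We construct a periodic solution that creates two new zeros and later loses all of its zeros.

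Let $L=2n+1$, and let $\mathcal T_r$ be the space of real $L$-periodic trigonometric polynomials of degree at most $r$. The flow acts on $\mathcal T_n$ for all real $t$. The grids $\{k/L:|k|\le n\}$ with $L=3,9,27,\dots$ are nested and their union is dense. So we can fix $n$ such that $\psi$ does not agree with a quadratic polynomial on the grid. Equivalently, the functional $\ell(f)=u_t(0,0)$ on $\mathcal T_n$ is not a combination of $f(0)$, $f'(0)$ and $f''(0)$. In particular, $n\ge2$.

The elements of $\mathcal T_n$ with $f(0)=f'(0)=0$ are the functions
\[
f=\big(1-\cos\tfrac{2\pi x}L\big)g,\qquad g\in\mathcal T_{n-1},
\]
and $f''(0)$ is a positive multiple of $g(0)$. Thus $\ell(f)$ does not vanish identically on the hyperplane $g(0)=0$. The $g$ with $2n-2$ simple zeros per period form a nonempty open subset of this hyperplane, so one of them has $\ell(f)\ne0$. Add to it a small constant whose sign is opposite to that of $\ell(f)$. Now $f$ has $2n-2$ simple zeros and a double zero at the origin, where $u_tu_{xx}<0$. For small $\delta>0$, the solution therefore has $2n-2$ zeros per period at time $-\delta$ and $2n$ at time $\delta$, all simple. This property is preserved under small changes of $f$ in $\mathcal T_n$.

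The map $(f,x,t)\mapsto(u,u_x)(x,t)$ is a submersion. By Sard's theorem, for almost every $f$ the Jacobian of $(u,u_x)$ in $(x,t)$ is nonzero at every multiple zero. This Jacobian equals $-u_tu_{xx}$ there. The multiple zeros are then isolated, and each changes the number of zeros by exactly two. Choose such an $f$ with the property above and with nonzero mean. Since $\psi<0$ away from the origin, $u(\cdot,t)$ has no zeros for large $t$. Each period therefore contains at least one multiple zero with $|t|<\delta$ and at least $n$ with $t>\delta$.

Move the time origin to $-\delta$, and write $f$ for the new initial state. Extend $n+1$ of these multiple zeros periodically to a set $\Lambda$. It is separated, it involves finitely many positive times, and
\[
D^-(\Lambda)=\frac{n+1}{2n+1}>\frac12.
\]
Take $h\ne0$ with $\hat h\in C_c^\infty(\RR)$. For small $\epsilon$, the function $f\,h(\epsilon\,\cdot)$ lies in $V(\sinc)$ and has norm of order $\epsilon^{-1/2}$. Since $\psi$ is continuous, its state at a fixed time $t$ differs from $u(\cdot,t)h(\epsilon\,\cdot)$ by an element of $V(\sinc)$ of norm $o(\epsilon^{-1/2})$. The latter product has multiple zeros on $\Lambda$. By the Plancherel--P\'olya and Bernstein inequalities, the samples of $f\,h(\epsilon\,\cdot)$ have norm $o(\epsilon^{-1/2})$. So \eqref{frame} fails.
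\end{proof}

\section{Stability in the presence of noise and nonlinearity}\label{stab}

The difference of two bounded solutions of a nonlinear diffusion solves a linear equation whose coefficients depend on both solutions. These coefficients are unknown and vary in space and time. Because the bounds of Section \ref{density} are uniform, the same sampling sets work for the nonlinear problem.

Consider the system
\begin{equation}\label{nonlin}
\partial_tu(k,t)=F_k\big(t,u(k-1,t),u(k,t),u(k+1,t)\big)+\varepsilon(k,t).
\end{equation}
We assume that $F_k(t,x_1,x_2,x_3)$ is real, measurable in $t$ and continuously differentiable in $x$, and that on $[-R,R]^3$
\[
M^{-1}\le\partial_{x_1}F_k,\ \partial_{x_3}F_k\le M,\qquad|\partial_{x_2}F_k|\le M.
\]
The discrete Nagumo and Fisher equations are examples. The bounded term $\varepsilon$ represents an error in the model.

\begin{thm}\label{robust}
Suppose that $d^-(\bX)>1$, and choose $i<j$ and $L$ so that $\nu_{ij}(I)>L$ whenever $|I|=L$. Let $u$ solve \eqref{nonlin}, let $v$ solve it with $\varepsilon=0$, and let both take values in $[-R,R]$. Then $w=u-v$ satisfies, for every $\lambda>0$ and $z\in\ZZ$,
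\[
|w(z,0)|\le C\sum_{l=0}^N\sum_{x\in X_l}e^{-\lambda|x-z|}|w(x,t_l)|+C\sum_{k\in\ZZ}e^{-\lambda|k-z|}\int_0^T|\varepsilon(k,t)|\,dt.
\]
The constant depends only on $\lambda$, $L$, $M$ and the sampling times.
\end{thm}

Thus the influence of a faulty sensor decays faster than any exponential of the distance. For additive noise we obtain the following bound.

\begin{cor}\label{noise}
In the setting of Theorem \ref{robust}, let $1\le p\le\infty$. Suppose that the samples of $u$ are recorded with an error of $\ell^p$ norm at most $\eta$, and that the samples of $v$ are within $\eta$ of the record in $\ell^p$. Then
\[
\|u(\cdot,0)-v(\cdot,0)\|_p\le C\Big(\eta+\int_0^T\|\varepsilon(\cdot,t)\|_p\,dt\Big),
\]
where $C$ depends only on $L$, $M$ and the sampling times.
\end{cor}

The counterpart on the line covers bounded solutions of the Fisher--KPP and Allen--Cahn equations.

\begin{thm}\label{rd}
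Let $\phi$ and $\Lambda$ be as in Theorem \ref{sis}, with $D^-(\Lambda)>\frac12$. Let $F$ be real, bounded and measurable on $\RR\times[0,T]\times[-R,R]$, and $M$-Lipschitz in its last variable. Let $u$ and $v$ be solutions of
\[
u_t=u_{xx}+F(x,t,u)
\]
with values in $[-R,R]$, and suppose that $w=u-v$ has $w(\cdot,0)\in V(\phi)$. Then, with the constants of \eqref{frame},
\[
c\|w(\cdot,0)\|_2^2\le\sum_{(x,t)\in\Lambda}\big(|w(x,t)|^2+|w_x(x,t)|^2\big)\le C\|w(\cdot,0)\|_2^2.
\]
\end{thm}

\begin{rem}
The lower bounds in this paper come from compactness arguments. They are uniform in the stated parameters, but they are not explicit.
\end{rem}

\subsection{Proofs of Theorems}

\subsubsection{Proof of Theorem \ref{robust} and Corollary \ref{noise}}
Let $\alpha_k,\beta_k,\gamma_k$ be the averages of the three partial derivatives of $F_k$ along the segment joining the arguments given by $u$ and by $v$. They define a diffusion of class $M$, and $w$ solves \eqref{diff} with the forcing term $\varepsilon$. Let $f_t$ be the unforced solution with $f=w(\cdot,0)$. By Duhamel's formula and \eqref{gron},
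\[
\|w(\cdot,t)-f_t\|_{z,\lambda}\le C_\lambda\int_0^T\|\varepsilon(\cdot,s)\|_{z,\lambda}\,ds.
\]
We saw in the proof of Theorem \ref{main} that \eqref{locest} holds for $\bX$. Combining the two estimates and replacing suprema by sums proves the theorem. The samples of $w$ have $\ell^p$ norm at most $2\eta$ in the corollary, which therefore follows from Young's inequality with $\lambda=1$. \qed

\subsubsection{Proof of Theorem \ref{rd}}
Put $q=(F(x,t,u)-F(x,t,v))/w$ where $w\ne0$, and $q=0$ elsewhere. Then $|q|\le M$ and $w$ solves \eqref{pde}, so Theorem \ref{sis} applies. \qed

\end{document}
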